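\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Proof}{\noindent{\bf Proof.} }
\newcommand{\QED}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
{\Large\bf Optimal Selective Bi-coordinate Methods\\[5pt]
for Non-Smooth Resource Allocation Type Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how many steps, each changing two of $n$ coordinates, are needed to minimize a non-smooth function with relative accuracy $\eps$ under one linear equality and box constraints, when a full subgradient is observed at every current point. We show that the answer is $n^2\ln(1+1/(n\eps^2))$, up to absolute constant factors, for every non-degenerate feasible set of this form. This holds for semi-convex functions with exact data and for convex functions with non-stationary inexact data. The upper bound is attained by deterministic methods with threshold control, which need neither smoothing nor Lipschitz constants. The lower bound covers all randomized methods. For convex functions with exact data and deterministic methods, the same bound is sharp if $\eps\ge\sqrt{(\ln n)/n}$ or $\eps\le n^{-2}$, and is sharp within a factor $O(\ln^2 n)$ in between.

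{\bf Key words:} Resource allocation, non-smooth functions, non-stationary data, bi-coordinate variations, threshold control, lower complexity bounds.
\end{abstract}

{\bf MSC codes:} 90C25, 90C60, 90C06, 91B32

\section{Introduction}\label{s1}

Optimal allocation of one resource among $n$ elements of a system leads to the problem
\begin{equation}\label{eq:prob}
\min_{x\in D}\to f(x),\qquad D=\{x\in X\mid\langle a,x\rangle=\beta\},
\end{equation}
where $X\subset\R^n$ is a box and all the coordinates of $a$ are non-zero. We write $f^*$ for its optimal value. The simplest feasible move in $D$ changes two coordinates. Methods built from such moves go back to Korpelevich \cite{Kor} and are widely used in data classification \cite{Pla}. Their rates are well studied for smooth functions; see e.g. \cite{Bec,Ram,KonA}.

Konnov \cite{Kon} extended this approach to non-smooth and non-stationary problems. His selective method makes bi-coordinate steps for a sequence of smooth approximations of $f$ and chooses the coordinates by a threshold rule. It converges whenever $f$ is semi-convex, but no estimate of the number of steps is given. In his market interpretation, a step is a transaction between two agents, and prices are observed at the current allocation. This suggests the following question. {\em How many bi-coordinate steps does a non-smooth problem require, if they are selected in the best possible way?}

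The known results leave a wide gap. Without restrictions on the steps, $O(n\ln(1/\eps))$ subgradients suffice for a convex function, and this is sharp on a cube \cite{NY,BGP}. Splitting every step into bi-coordinate ones gives the upper bound $O(n^2\ln(1/\eps))$. Random coordinate subgradient methods \cite{DL,Zha} are designed for problems without a coupling equality, and their estimates involve bounds on the subgradients. Results on chasing convex bodies \cite{Bub} measure movement in a norm, whereas we count changed coordinates. We know of no lower bound for non-smooth problems that reflects this restriction on movement when the full subgradient is available.

The goal of this paper is to show that the answer is
\begin{equation}\label{eq:Phi}
\Phi(n,\eps)=n^2\ln\Bigl(1+\frac1{n\eps^2}\Bigr)
\end{equation}
up to absolute constant factors, whatever $a$, $\beta$ and $X$ are. Thus it is of order $n/\eps^2$ for $\eps\ge n^{-1/2}$ and of order $n^2\ln(1/\eps)$ for $\eps\le1/n$. We prove this both for semi-convex functions and for convex functions known through approximations. For convex functions known exactly, we prove it for deterministic methods outside an intermediate range of $\eps$, where a factor $O(\ln^2n)$ remains. Theorem \ref{t:main} collects these results.

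Several tools are borrowed. Our methods use mirror descent and the center of gravity scheme \cite{NY}, with delayed updates in the spirit of Karmarkar \cite{Kar}. The lower bounds use nested intervals and a guessing argument as in \cite{NY,BGP}, shifted pieces as in \cite{Nem}, and a penalty that confines informative points to the vicinity of a subspace, as in the memory bounds of \cite{Mar}. A resisting oracle that keeps a large set of admissible slopes also appears in \cite{Ker}, for function value oracles.

\section{Basic preliminaries and assumptions}\label{s2}

We write $f^\uparrow(x;p)$ and $\partial^\uparrow f(x)$ for the Clarke derivative and generalized gradient set \cite{Cla}. A locally Lipschitz function is {\em semi-convex} on $D$ if, for $x,z\in D$, the inequality $f(z)<f(x)$ implies $f^\uparrow(x;z-x)<0$. Then $\langle g,z-x\rangle<0$ for all $g\in\partial^\uparrow f(x)$. Convex functions are semi-convex. Also, $\one$ is the vector of units, $\pi_Y$ is the projection onto $Y$, and $t_+=\max\{t,0\}$.

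\medskip\noindent{\bf (A1)} {\em $n\ge2$, the box $X$ is bounded, and $D$ contains an interior point of $X$.}

\medskip\noindent{\bf (A2)} {\em The function $f$ is semi-convex on $D$, and some solution $x^*$ of (\ref{eq:prob}) satisfies $f(x^*+t(z-x^*))\le f^*+t$ for all $z\in D$ and $t\in[0,1]$.}

\medskip
The inequality in (A2) only fixes the scale of $f$. For a convex function it means that $\max_Df-f^*\le1$.

A {\em bi-coordinate method} is any rule, possibly randomized, that generates points $x^0,x^1,\ldots\in D$ such that consecutive points differ in at most two coordinates. It knows $D$ and the accuracy $\eps\in(0,1]$. At $x^k$ it learns $f_k(x^k)$ and $\partial^\uparrow f_k(x^k)$, where $f_k$ is the current approximation of $f$. Its computations are unrestricted, and descent is not required. We consider three cases under (A1)--(A2):

\begin{itemize}
\item[(S)] $f_k=f$ for all $k$;
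\item[(C)] $f_k=f$ for all $k$, and $f$ is convex;
\item[(N)] $f$ and $f_k$ are convex, $|f_k-f|\le\eps/8$ on $D$, and $f_k$ may depend on $x^0,\ldots,x^k$.
\end{itemize}

A method {\em solves the problem in $N$ steps} if, for all admissible data, $f(x^N)\le f^*+\eps$ with probability at least $1/2$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are always absolute.

Affine changes of individual variables preserve these notions, so we may take $a=\one$ and $X=[0,b_1]\times\dots\times[0,b_n]$. Replacing $x$ with $b-x$ if necessary, we obtain $\sum b_i\ge2\beta$. Next we scale to $\beta=1$ and replace $b_i$ with $\min\{b_i,2\}$, which does not change $D$. Hence we suppose from now on that
$$
D=\{x\mid0\le x\le b,\ \langle\one,x\rangle=1\},\qquad
2\ge b_1\ge\dots\ge b_n>0,\qquad\sum b_i\ge2.
$$
Let $q$ be the least index such that $S=b_1+\dots+b_q\ge1$; then $S\le2$. Set $\kappa_i=1+qb_i/2$ for $i\le q$ and $\kappa_i=1$ for $i>q$. Since $b_i\le S/q$ for $i>q$, we have
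\begin{equation}\label{eq:kappa}
b_i/\kappa_i\le2/q\quad\mbox{for all }i.
\end{equation}

\begin{lemma}\label{l:center}
There is a point $c\in D$ such that $0<c_i\le3b_i/4$ for all $i$, $c_i\ge b_i/4$ for $i\le q$, and
\begin{equation}\label{eq:center}
\sum_i\kappa_ix_i/c_i\le10n\quad\forall x\in D.
\end{equation}
\end{lemma}
\Proof Set $c'_i=b_i/S$ for $i\le q$ and $c'_i=0$ otherwise. Set $c''_i=\min\{b_i/2,\theta\}$, where $\theta\ge1/n$ is chosen so that $\sum c''_i=1$. The point $c=(c'+c'')/2$ satisfies the stated bounds on its coordinates. For $x\in D$ we have $\sum x_i/c''_i\le\sum(2x_i/b_i+x_i/\theta)\le3n$, hence $\sum x_i/c_i\le6n$. Finally, $x_i/c_i\le4$ for $i\le q$ and $\sum(\kappa_i-1)\le q$. \QED

\begin{lemma}\label{l:join}
If $x,x'\in D$ differ in $s$ coordinates, then at most $s$ bi-coordinate steps within $D$ lead from $x$ to $x'$.
\end{lemma}
\Proof Take $i,j$ with $x_i>x'_i$ and $x_j<x'_j$, and transfer $\min\{x_i-x'_i,x'_j-x_j\}$ from $i$ to $j$. This step is feasible and removes at least one difference. \QED

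\section{Some examples of applications}\label{s3}

Two of the models in \cite{Kon} explain why we count steps and allow full subgradients.

\subsection{Portfolio selection problems}

With a non-smooth penalty for insufficient return, one minimizes $\langle Cx,x\rangle+\tau(w-\langle m,x\rangle)_+$ over the simplex. For a dense covariance matrix $C$, a subgradient at an arbitrary point costs order $n^2$ operations. After a bi-coordinate step, the vector $Cx$, and hence the full subgradient, can be updated in $O(n)$ operations.

\subsection{Market equilibrium models}

Let $x_i$ be the signed volume of agent $i$, and let the price vector be a subgradient of a convex function $f$. The price of an agent may jump and may depend on the volumes of the others. Suppose that a coordinator sees all the current prices, but can reach another allocation only through bilateral transactions. Our question is then how many transactions are needed to bring the welfare loss $f-f^*$ down to $\eps$. Case (N) allows the price functions to vary during this process.

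\section{Methods and their convergence}\label{s4}

Throughout this section, any of the cases (S), (C), (N) may hold. Set
$$
\eta=10^{-4}\eps,\qquad Y=\{y\mid(\eps/16)c\le y\le(1-\eps/16)b\}.
$$
The basic procedure accumulates prices in an auxiliary point $y\in Y$. A coordinate of $y$ is passed to the actual allocation only when its change exceeds a threshold. The variables with the largest capacities restore the balance.

\medskip\noindent{\bf Procedure (T).}\\
{\em Initialization:} Given $y\in Y$ and $J$, set $\bar y=y$. Perform Steps 1--4 $J$ times and return the last $y$.\\
{\em Step 1:} Set $\rho=c+y$. Set $\bar y_i=y_i$ for each $i$ such that $|\ln(c_i+\bar y_i)-\ln\rho_i|\ge\eta$. {\em (Selection)}\\
{\em Step 2:} Set $s=\langle\one,y\rangle$. If $|s-1|\ge2\eta(s+1)$, set $h={\rm sign}(s-1)\one/(s+1)$ and go to Step 4.\\
{\em Step 3:} Set $\sigma=1-\langle\one,\bar y\rangle$ and move, as in Lemma \ref{l:join}, to the {\em trial point}
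\begin{equation}\label{eq:trial}
x_i=\bar y_i+{\rm sign}(\sigma)\min\Bigl\{24\eta b_i,\ \Bigl(|\sigma|-24\eta\sum_{j<i}b_j\Bigr)_+\Bigr\},\quad i=1,\ldots,n.
\end{equation}
Take any $g\in\partial^\uparrow f_k(x)$ and a number $\lambda$ that minimizes $\Delta=\sum\rho_i|g_i-\lambda|$. If $\Delta=0$, terminate the search. Otherwise set $h=(g-\lambda\one)/\Delta$.\\
{\em Step 4:} Set $t_i=\eta\rho_ih_i/\kappa_i$ and $y'_i=\rho_i/(1+t_i)-c_i$ for all $i$. Replace $y$ with $\pi_Y(y')$.

\medskip
An iteration takes $O(n)$ arithmetic operations, since $\lambda$ is a weighted median. Both choices of $h$ give
\begin{equation}\label{eq:norm}
\sum\rho_i|h_i|=1,\qquad\sum\kappa_i|t_i|=\eta.
\end{equation}
We first check feasibility and count the steps.

\begin{lemma}\label{l:count}
Every trial point lies in $D$ and satisfies $|x_i-y_i|\le\eps\rho_i/64$ for all $i$. Procedure (T) makes at most $n+5J$ bi-coordinate steps.
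\end{lemma}
\Proof After Step 1 we have $|\bar y_i-y_i|\le2\eta\rho_i$. In Step 3, $\sum\rho_i=s+1\le3$, hence $|\sigma|\le4\eta(s+1)\le12\eta$. Therefore the corrections in (\ref{eq:trial}) sum to $\sigma$, and they involve only indices with $\sum_{j<i}b_j<1/2$. For these indices,
\begin{equation}\label{eq:hub}
i\le q,\qquad qb_i\ge b_i+\dots+b_q>1/2,\qquad b_i\le4\rho_i.
\end{equation}
Thus $\langle\one,x\rangle=1$ and $|x_i-y_i|\le98\eta\rho_i\le\eps\rho_i/64$ for all $i$. Since $y\in Y$ and $\rho\le2b$, both $y_i$ and $b_i-y_i$ are at least $\eps\rho_i/32$. Hence $x\in D$.

The projection in Step 4 can only shorten the change of each coordinate. By (\ref{eq:norm}), one iteration changes the vector $(\ln\rho_i)$ by at most $2\sum|t_i|\le2\eta$ in the $\ell_1$-norm. Hence there are at most $2J$ selections in total. By (\ref{eq:kappa}) and (\ref{eq:norm}), one iteration changes $y$ by at most $2\sum\rho_i|t_i|\le8\eta/q$ in the $\ell_1$-norm. Each $\bar y_i$ runs through a subsequence of the values of $y_i$, so the total variation of $\sigma$ is at most $8\eta J/q$.

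The range of $\sigma$ is covered by consecutive intervals on each of which only one correction varies. By (\ref{eq:hub}), their lengths $24\eta b_i$ exceed $12\eta/q$. Passing from $\sigma$ to $\sigma'$ therefore changes at most $2+q|\sigma-\sigma'|/(12\eta)$ corrections. Altogether, at most $2J+2J+2J/3$ coordinates change between consecutive trial points. Reaching the first trial point takes at most $n$ steps. \QED

Call a trial point {\em good} if $f(x)\le f^*+3\eps/4$. Both methods below finish by moving to the trial point with the least observed value. If some trial point is good, this gives accuracy $\eps$, since $|f_k-f|\le\eps/8$.

Define
$$
y^*=\frac{(1-\eps/2)x^*+(\eps/4)c}{1-\eps/4}\in D\cap Y
$$
and, for $y>-c$,
$$
P(y)=\sum\kappa_i(r_i-1-\ln r_i)\ge0,\qquad r_i=\frac{c_i+y^*_i}{c_i+y_i}.
$$
Each term decreases as $y_i$ approaches $y^*_i$, hence $P(\pi_Y(y))\le P(y)$. If $c_i+y'_i=(c_i+y_i)/(1+t_i)$ with $t_i>-1$, then direct substitution gives
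\begin{equation}\label{eq:ident}
P(y')-P(y)=\sum\kappa_it_i\frac{y^*_i-y_i}{c_i+y_i}+\sum\kappa_i\bigl(t_i-\ln(1+t_i)\bigr).
\end{equation}

\begin{proposition}\label{p:descent}
As long as no trial point is good, the search is not terminated in Step 3, and each iteration decreases $P(y)$ by at least $\eta^2$.
\end{proposition}
\Proof We claim that $\langle h,y-y^*\rangle\ge2\eta$. In Step 2 this product equals $|s-1|/(s+1)$, and the claim holds.

In Step 3 the point $x$ is not good, so (A2) gives
$$
f_k(x)>f^*+5\eps/8\ge f_k\bigl(x^*+(\eps/2)(z-x^*)\bigr)\quad\forall z\in D.
$$
By semi-convexity, $\langle g,x\rangle>\langle g,(1-\eps/2)x^*+(\eps/2)z\rangle$. Take $z=(c+x)/2+u$, where $\langle\one,u\rangle=0$ and $|u_i|\le\rho_i/16$. This point is feasible, because $(c_i+x_i)/2\ge\rho_i/4$ and $b_i-(c_i+x_i)/2\ge b_i/8\ge\rho_i/16$. By linear programming duality, the maximum of $\langle g,u\rangle$ over such $u$ is $\Delta/16$. It follows that
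$$
(1-\eps/4)\langle g,x-y^*\rangle>\eps\Delta/32.
$$
Since $\langle\one,x-y^*\rangle=0$, we obtain $\Delta>0$ and $\langle h,x-y^*\rangle\ge\eps/32$. Lemma \ref{l:count} and (\ref{eq:norm}) now give $\langle h,y-y^*\rangle\ge\eps/64\ge2\eta$, as claimed.

Since $t-\ln(1+t)\le t^2$ for $|t|\le1/2$, relations (\ref{eq:norm}) and (\ref{eq:ident}) yield
$$
P(y')-P(y)\le\eta\langle h,y^*-y\rangle+\sum\kappa_it_i^2\le-\eta^2.
$$
The projection does not increase $P$. \QED

\noindent{\bf Method (M1).} Run Procedure (T) from $y=c$ with $J=\lfloor10n/\eta^2\rfloor+1$.

\begin{theorem}\label{t:low}
Method (M1) solves the problem in $O(n/\eps^2)$ steps.
\end{theorem}
\Proof At $y=c$ we have $r_i=(1+y^*_i/c_i)/2\ge1/2$, hence $r_i-1-\ln r_i\le r_i$. Applying (\ref{eq:center}) to $(c+y^*)/2$ gives $P(c)\le10n$. By Proposition \ref{p:descent}, some trial point is good. It remains to use Lemma \ref{l:count}. \QED

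For $n\eps^2\le1$ we use a two-level method, in which a short run of Procedure (T) produces one deep cut. Set
$$
\gamma=\eta\sqrt n/8,\qquad Z=\{\zeta\in\R^n\mid\zeta\ge-\one/2,\ \langle\one,\zeta\rangle\le11n\}.
$$

\noindent{\bf Method (M2).}\\
{\em Initialization:} Let $W_0$ equal $1$ on $Z$ and $0$ elsewhere. Perform Steps 1--3 for $l=1,\ldots,\lfloor8n\ln(64/\gamma)\rfloor+1$.\\
{\em Step 1:} Find the barycenter $\zeta^l$ of $W_{l-1}$ and set $w_i=c_i\zeta^l_i/\sqrt{\kappa_i}$.\\
{\em Step 2:} Run Procedure (T) from $\pi_Y(w)$ with $J=n$, and let $y$ be its output. Set
$$
t_i=\frac{c_i+w_i}{c_i+y_i}-1,\qquad v_i=\frac{\sqrt{\kappa_i}\,t_ic_i}{c_i+w_i}.
$$
If $v=0$, terminate the search. Otherwise set $v^l=v/\|v\|_2$.\\
{\em Step 3:} Set $W_l(\zeta)=W_{l-1}(\zeta)\exp\{-(1+\langle v^l,\zeta-\zeta^l\rangle/\gamma)_+\}$.

\begin{theorem}\label{t:high}
If $n\eps^2\le1$, Method (M2) solves the problem in $O(\Phi(n,\eps))$ steps.
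\end{theorem}
\Proof Each stage takes at most $6n$ steps, and $\ln(64/\gamma)=O(\ln(1+1/(n\eps^2)))$. So it suffices to show that some trial point is good. Suppose that none is.

Set $\zeta^*_i=\sqrt{\kappa_i}y^*_i/c_i$ and $r=\eta\sqrt n\le1$. At stage $l$ we have $w\ge-c/2$, and Proposition \ref{p:descent} gives $P(y)\le P(w)-r^2$. Let $A=(\sum\kappa_it_i^2)^{1/2}$; then $|t_i|\le A$ and $\|v\|_2\le2A$. We apply (\ref{eq:ident}) to the pair $w,y$ and use $t-\ln(1+t)\ge t^2/(2+2|t|)$ to obtain
$$
\langle v,\zeta^l-\zeta^*\rangle\ge r^2+\frac{A^2}{2+2A}\ge\frac{rA}4.
$$
The last inequality follows by considering $A\le1$ and $A>1$ separately. Hence $v\ne0$ and
\begin{equation}\label{eq:margin}
\langle v^l,\zeta^l-\zeta^*\rangle\ge\gamma.
\end{equation}

The functions $W_l$ are log-concave. Every half-space containing the barycenter of a log-concave density has probability at least $1/e$; see \cite[Lemma 5.12]{LV}. On the half-space $\langle v^l,\zeta-\zeta^l\rangle\ge0$, Step 3 multiplies the weight by at most $1/e$. Since $1-(1-1/e)/e\le e^{-1/4}$ and the volume of $Z$ is $(11.5n)^n/n!\le32^n$, we get
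$$
\int W_l\le32^ne^{-l/4}.
$$

Next, let $u$ be uniformly distributed in $[-\gamma/4,\gamma/4]^n$. Then $\zeta^*+u\in Z$ by (\ref{eq:center}), and (\ref{eq:margin}) gives
$$
-\ln W_l(\zeta^*+u)\le\sum_{j\le l}\langle v^j,u\rangle_+/\gamma.
$$
Each variable $\langle v^j,u\rangle$ is symmetric with variance at most $\gamma^2/16$, so the right side has mean at most $l/8$. By Jensen's inequality, $\int W_l\ge(\gamma/2)^ne^{-l/8}$. The two estimates give $l\le8n\ln(64/\gamma)$, which fails at the last stage. \QED

\section{Lower complexity bounds}\label{s5}

In this section $n\ge n_0$ and $\eps\le\eps_0$ for suitable absolute constants $n_0$ and $\eps_0>0$. We first pass from $D$ to a cube. Set $d=\lfloor n/2\rfloor$, $Q=[-1,1]^d$, and
$$
\|u\|=\|u\|_1/d,\qquad(g,u)=\langle g,u\rangle/d\qquad\mbox{for }g,u\in\R^d.
$$
Let $u(x)\in\R^d$ consist of the numbers $3(x_i/c_i-1)$ for the $d$ indices with the smallest $c_i$. Each $x_i$ may vary over $[2c_i/3,4c_i/3]$, and the other $n-d$ variables can restore the balance. Hence $Q\subseteq u(D)$. By (\ref{eq:center}), the diameter of $u(D)$ in the norm $\|\cdot\|$ is at most $60n/d<200$. Consequently,
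\begin{equation}\label{eq:scale}
\begin{array}{c}
\mbox{if $F$ has Lipschitz constant at most $1/200$, then $f(x)=F(u(x))$}\\
\mbox{satisfies the inequality in (A2), and $f^*\le\min_QF$.}
\end{array}
\end{equation}
Consecutive points $u^k=u(x^k)$ differ in at most two coordinates.

\subsection{Randomized methods}

The first construction rests on a subspace along which no sparse move is possible.

\begin{lemma}\label{l:code}
There is an absolute constant $\chi\in(0,10^{-4}]$ with the following property. For all large $d$ and $1\le m\le\chi d$, there exist a seminorm $p$ on $\R^d$ and a linear map $\xi:\R^d\to\R^m$ such that

(a) $p(u)\le\Lambda\|u\|$ and $\|\xi(u)\|_\infty\le\Lambda\|u\|$, where $\Lambda=\sqrt m/\chi$;

(b) $\|\xi(u)\|_\infty\le p(u)$ if $u$ has at most $\chi d$ non-zero coordinates;

(c) each point of $[-1,1]^m$ equals $\xi(u)$ for some $u\in Q$ with $p(u)=0$.
\end{lemma}
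\Proof Let $s=\lfloor10^{-4}d\rfloor$, let $H$ be a $2s\times d$ matrix of independent random signs, and let $H'$ consist of its first $s$ rows. Two standard facts hold with probability tending to one.

First, $\|H^\top t\|_1\ge d\|t\|_2/40$ for all $t$. Indeed, for a fixed unit vector $t$, each entry of $H^\top t$ has modulus at least $1/2$ with probability at least $3/16$, by the Paley--Zygmund inequality. By Hoeffding's inequality, $\|H^\top t\|_1\ge d/16$ except with probability $e^{-d/128}$. One concludes with a $0.01$-net of at most $201^{2s}$ unit vectors and the usual bound $3\sqrt d$ on the spectral norm of $H$.

Second, for a sufficiently small absolute $\chi$, the matrix $H'/\sqrt s$ has restricted isometry constant of order $2\lfloor\chi d\rfloor$ below $\sqrt2-1$; see \cite[Theorem 5.2]{BDDW}. By \cite{Can}, every $u$ with at most $\chi d$ non-zero coordinates then has the least $\ell_1$-norm in $u+\ker H'$.

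Fix such a matrix, with rows $H_j$, and set
$$
p(u)=\Lambda\min\{\|u-v\|\mid H'v=0\},\qquad\xi_j(u)=\Lambda(H_{s+j},u).
$$
Then (a) is clear, and (b) follows from the second fact. The support function of $H(Q)$ is $\|H^\top t\|_1$, so $H(Q)$ contains the Euclidean ball of radius $d/40$. For $\theta\in[-1,1]^m$, the vector $(0,d\theta/\Lambda,0)$ has length at most $\chi d$, which gives (c). \QED

We divide the sequence $u^0,u^1,\ldots$ into {\em blocks} of $\nu=\lfloor\chi d/2\rfloor$ consecutive points. Given $r>0$, we call $u$ {\em informative} if $p(u)<r$. By (b), two informative points of the same block satisfy
\begin{equation}\label{eq:close}
\|\xi(u)-\xi(u')\|_\infty<2r.
\end{equation}

\begin{proposition}\label{p:lower}
Let $m,L$ be integers with $56\le m\le\chi d$ and $L\ge1$. Set $M=1$ in cases (S) and (N), and $M=m$ in case (C). If
\begin{equation}\label{eq:cond}
6400\cdot324^L\eps M\Lambda\le1,
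\end{equation}
then every method needs at least $\nu mL/48$ steps.
\end{proposition}
\Proof For $j=1,\ldots,m$, set $I_{j0}=[-1,1]$. For $l=1,\ldots,L$, let $I_{jl}$ be the left or the right third of $I_{j,l-1}$, chosen by independent fair coins. Any real number is at distance at least $3^{-l}$ from the farther of the two candidates for $I_{jl}$; in case of a tie we call the left one farther.

We reveal the random data by a sequence of {\em probes}, in such a way that their outcomes determine all the answers given to the method. The next point of the method then depends only on these outcomes and on its own random choices.

{\em Case (S).} Number the pairs $(j,l)$ by $t=1,\ldots,mL$ in order of non-decreasing $l$. Set $r=3^{-L}/4$, $\tau=r/(4mL)$, and
$$
\varphi_0(u)=p(u)-r,\qquad\varphi_t(u)={\rm dist}(\xi_j(u),I_{jl})-r,
$$
$$
G(u)=\max_{0\le t\le mL}\{\psi(\varphi_t(u))-t\tau\},
$$
where $\psi(s)=s$ for $s\le0$ and $\psi(s)=\tau(1-e^{-s/\tau})$ for $s>0$. The function $\psi$ is continuously differentiable, with $0<\psi'\le1$ and $\psi<\tau$.

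Take $f(x)=(2\eps/r)G(u(x))$. If $f(z)<f(x)$, then $\varphi_t(u(z))<\varphi_t(u(x))$ for every term that is active at $x$. Since $\varphi_t$ is convex and $\psi'>0$, each active term has a negative Clarke derivative in the direction $z-x$, and so does their maximum. Thus $f$ is semi-convex. The function $G$ is $\Lambda$-Lipschitz, so (A2) follows from (\ref{eq:scale}) and (\ref{eq:cond}). By (c), $\min_QG\le-r$.

If $\varphi_t(u)\ge0$, then all the terms with larger indices are strictly below the $t$-th term near $u$. Hence the answer at $u$ depends only on the first $t$ intervals. Moreover, $G(u)\ge-r/4$, so the error at $u$ exceeds $\eps$. This applies with $t=0$ to all non-informative points.

At the first informative point $u$ of a block, we reveal the next intervals in order, one per probe, until one of them is the farther candidate from the corresponding $\xi_j(u)$. We call this event a {\em hit}. By (\ref{eq:close}), the function $\varphi_t$ of this interval is positive at all informative points of the block. Each probe is a hit with conditional probability $1/2$, so the block uses at most two probes on average.

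{\em Cases (N) and (C).} Set $\omega=18^{-L}$ and $r=\omega/(16M)$. Take further independent variables $s_{jl}$, uniform on $\{1,\ldots,M\}$, and define
$$
G_0(u)=\max\{p(u)/r,\ \|\xi(u)\|_\infty-1\},\qquad
\varphi_{jl}(u)=6^{-l}{\rm dist}(\xi_j(u),I_{jl})-rs_{jl}.
$$
Let $G$ be the maximum of $G_0$ and all the pieces $\varphi_{jl}$, and take $f(x)=(2\eps/\omega)G(u(x))$. The function $G$ is convex and $(\Lambda/r)$-Lipschitz, so (A2) holds. By (c), $\min_QG=0$. At a non-informative point we have $G_0\ge1$ and $\varphi_{jl}\le(G_0+2)/6\le G_0/2$. Near such a point $G=G_0$, and the error exceeds $\eps$.

We say that row $j$ is in state $(l,s)$ if its pieces of levels below $l$ are revealed and it is known that $s_{jl}\ge s$. The initial state is $(1,1)$. A probe of this row asks whether $s_{jl}=s$. If not, the state becomes $(l,s+1)$. If so, the probe also reveals $I_{jl}$, and the state becomes $(l+1,1)$; for $l=L$ the row is finished.

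Let $u$ be the first informative point of a block. For a row in state $(l,s)$, let $\delta$ be the distance from $\xi_j(u)$ to the farther candidate for $I_{jl}$, and set
$$
U_j=6^{-l}\delta-rs\ge\omega-rM=15\omega/16.
$$
For a finished row set $U_j=-\infty$. Every probe of row $j$ decreases $U_j$ by at least $r$. This is clear for a negative outcome. For a positive one, note that all points of $I_{j,l-1}$ lie within $\delta+2\cdot3^{-l}\le3\delta$ of $\xi_j(u)$. Hence the new value is at most $6^{-l}\delta/2-r$, whereas $6^{-l}\delta/2\ge\omega/2\ge rs$. Also, a piece never exceeds at $u$ the value that $U_j$ had just before it was revealed. It follows that all the unrevealed pieces of row $j$ are at most $U_j$ at $u$.

We repeatedly probe a row with the largest $U_j$ until a {\em hit} occurs, which now means that the outcome is positive and the interval is the farther candidate. Each probe is a hit with conditional probability at least $1/(2M)$. The piece $\varphi$ found by the hit satisfies $\varphi(u)\ge15\omega/16$, and no unrevealed piece exceeds it at $u$. In case (C) we then probe each unfinished row once more, so that all the unrevealed pieces are at most $\varphi(u)-r$ at $u$. In both cases the block uses at most $3M$ probes on average.

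Let $\check G$ be the maximum of $G_0$ and the revealed pieces, and let $u'$ be any informative point of the block. By (\ref{eq:close}), each piece changes by less than $r/3$ between $u$ and $u'$. Hence $G(u')>\omega/2$, and the error at $u'$ exceeds $\eps$. In case (C) we have $G=\check G$ near $u'$. In case (N) we take
\begin{equation}\label{eq:fk}
f_k(x)=(2\eps/\omega)\max\{\check G(u(x)),\ G(u(x))-r\}.
\end{equation}
This function is convex and lies within $2\eps r/\omega=\eps/8$ of $f$. The maximum in (\ref{eq:fk}) equals $\check G$ near $u'$ and near every non-informative point. In both cases the probes determine the answers.

{\em Counting the probes.} In all three cases, accuracy $\eps$ can be reached only if some search for a hit exhausts all the available probes. Their number $\Gamma$ is $mL$ in cases (S) and (N), and $\sum s_{jl}$ in case (C). It has mean at least $MmL/2$ and variance at most $M^2mL/12$. By Chebyshev's inequality, $\Gamma<MmL/4$ has probability at most $2/(mL)$.

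Let the points $u^0,\ldots,u^N$ occupy $T$ blocks. By Markov's inequality, they use at least $MmL/4$ probes with probability at most $12T/(mL)$. If the method solves the problem in $N$ steps, averaging over the data gives $(12T+2)/(mL)\ge1/2$. Hence
$$
N\ge(T-1)\nu\ge\nu(mL-28)/24\ge\nu mL/48.
$$
\QED

\begin{theorem}\label{t:rand}
Every bi-coordinate method needs $\Omega(n^2\ln(1+E/n))$ steps, where $E=\eps^{-2}$ in cases (S) and (N), and $E=\eps^{-2/3}$ in case (C).
\end{theorem}
\Proof Set $C=(6400\cdot324/\chi)^2$,
$$
m=\lfloor\min\{\chi d,E/C\}\rfloor\ge56,\qquad L=\lfloor\ln(E/m)/\ln C\rfloor\ge1.
$$
Then $mC^L\le E$, so the left side of (\ref{eq:cond}) is at most $\eps M\sqrt E\le1$. If $E/C\le\chi d$, then $mL\ge E/(2C)\ge n\ln(1+E/n)/(2C)$. Otherwise $m\ge\chi n/4$, and $L\ge\ln(1+E/n)/(4\ln C)$ because $E/m\ge2$. Since $\nu=\Omega(n)$, Proposition \ref{p:lower} gives the result. \QED

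\subsection{Deterministic methods with exact convex data}

In case (C), Theorem \ref{t:rand} is weak for moderate accuracy. We now use a different construction. It keeps most sign vectors available as future subgradients, although the number of points visited may far exceed the dimension.

Let $\mu$ be the uniform probability measure on $\Sigma=\{-1,1\}^d$. The bounded differences inequality \cite{McD}, applied to the Hamming distance from a set $R$, shows that $\mu(R)\mu(R')\le e^{-s^2/d}$ whenever $R,R'\subseteq\Sigma$ are at distance at least $s$. With $s=d/4$ this gives
\begin{equation}\label{eq:conc}
\mu(R)\cdot\mu\{v\mid(g,v)<1/2\ \ \forall g\in R\}\le e^{-d/16}.
\end{equation}

\begin{lemma}\label{l:cap}
Fix $K'\subseteq\Sigma$ and $\bar u\in\R^d$. For $v\in\Sigma$, set $A=\{g\in K'\mid(g,v)\ge1/2\}$. Let $K$ consist of all $g\in K'$ such that, for every $u$ that differs from $\bar u$ in at most $d/1000$ coordinates, some $g'\in A$ satisfies $(g',u)\ge(g,u)$. If $v$ is uniformly distributed, then the mean of $\mu(K'\setminus K)$ is at most $2e^{-d/50}$.
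\end{lemma}
\Proof For $g\in K'$ and an index set $B$ with $|B|\le d/1000$, define
$$
R(g,B)=\{g'\in K'\mid g'_i=g_i\ \ \forall i\in B,\ \ (g',\bar u)\ge(g,\bar u)\}.
$$
If $R(g,B)$ meets $A$ for every such $B$, then $g\in K$.

Fix $B$ and split $K'$ into at most $2^{|B|}$ classes according to the coordinates in $B$. Within one class, consider the vectors with $\mu(R(g,B))\le e^{-d/32}$. All of them lie in $R(g^0,B)$, where $g^0$ minimizes $(g,\bar u)$ among them, so their measure is at most $e^{-d/32}$. For any other $g$, the set $R(g,B)$ misses $A$ with probability at most $e^{-d/32}$, by (\ref{eq:conc}). Summing over $B$, we obtain the bound
$$
\sum_B(2^{|B|}+1)e^{-d/32}\le2(2000e)^{d/1000}e^{-d/32}\le2e^{-d/50}.
$$
\QED

\begin{theorem}\label{t:det}
In case (C), every deterministic bi-coordinate method needs $\Omega(n\min\{\eps^{-2},n/\ln n\})$ steps.
\end{theorem}
\Proof Set
$$
T=\lfloor2^{-32}\min\{\eps^{-2},n/\ln n\}\rfloor\ge1,\qquad
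\alpha=\frac1{16\sqrt T},\qquad\tau=\frac{\alpha}{16T\nu}.
$$
Write $\hat u=\pi_Q(u)$. For $g\in\Sigma$, a coordinatewise check gives
\begin{equation}\label{eq:clip}
\|u+g\|-1=(g,\hat u)+\|u-\hat u\|.
\end{equation}
Take independent uniform vectors $v^1,\ldots,v^T\in\Sigma$ and set $z^0=0$. Set $z^t_i=z^{t-1}_i-\alpha v^t_i$ if $|z^{t-1}_i|<1/2$, and $z^t_i=z^{t-1}_i$ otherwise. Then $z^t\in Q$.

We construct the answers for $T$ blocks, starting from $K_0=\Sigma$. In block $t$, let $\bar u$ be the projection onto $Q$ of its first point, and set
$$
K'=\{g\in K_{t-1}\mid(g,z^{t-1})\le\alpha/8\}.
$$
These objects depend only on $v^1,\ldots,v^{t-1}$. Let $A_t$ and $K_t$ be the sets of Lemma \ref{l:cap} for $v=v^t$. If $K_t$ is empty, we abandon the construction and take all the later sets to be empty. Otherwise, at each point $u^k$ of the block we choose $g^k\in A_t$ that maximizes $(g,\hat u^k)$, and we answer according to the function $G_k(u(x))/200$, where
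$$
G_k(u)=\max_{0\le j\le k}\{\|u+g^j\|-1-j\tau\}.
$$
The point $\hat u^k$ differs from $\bar u$ in at most $2\nu\le d/1000$ coordinates. Hence
\begin{equation}\label{eq:dom}
(g,\hat u^k)\le(g^k,\hat u^k)\quad\forall g\in A_t\cup K_t.
\end{equation}
All the later vectors $g^j$, $j>k$, lie in $A_t\cup K_t$. By (\ref{eq:clip}) and (\ref{eq:dom}), their terms are strictly below the $k$-th term at $u^k$. Thus the final function $G=G_{T\nu-1}$ coincides with $G_k$ near $u^k$. All the answers are therefore exact for the convex function $f(x)=G(u(x))/200$, which satisfies (A2) by (\ref{eq:scale}).

We claim that the following three events occur together with positive probability:

(i) $\mu(K_T)>1/2$;

(ii) $|z^T_i|\ge1/2$ for at most $d/8$ indices;

(iii) $(g^k,z^T-z^t)\le\alpha/8$ for every $t$ and every $g^k$ chosen in block $t$.

Note that $T\le2^{-16}d/\ln d$. By Hoeffding's inequality, the passage from $K_{t-1}$ to $K'$ removes measure at most $e^{-d\alpha^2/128}\le d^{-2}$. By Lemma \ref{l:cap} and Markov's inequality, (i) fails with probability at most $2T(d^{-2}+2e^{-d/50})$. Each $z^T_i$ has second moment at most $T\alpha^2=1/256$, so (ii) fails with probability at most $1/8$. Given $v^1,\ldots,v^t$, the quantity in (iii) is a sum of at most $Td$ martingale differences bounded by $\alpha/d$. By Azuma's inequality, (iii) fails with probability at most $T\nu e^{-d/(128T)}$. For large $d$ these three probabilities sum to less than one.

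Fix an outcome satisfying (i)--(iii). By (i), the construction is completed, and $K_T$ contains two opposite vectors. Then (\ref{eq:dom}) gives $(g^k,\hat u^k)\ge0$, hence $G(u^k)\ge-\alpha/16$ for all $k<T\nu$. On the other hand, for $k$ in block $t$,
\begin{align*}
(g^k,z^T)&=(g^k,z^{t-1})+(g^k,z^t-z^{t-1})+(g^k,z^T-z^t)\\
&\le\alpha/8-\alpha(1/2-1/8)+\alpha/8=-\alpha/8.
\end{align*}
Thus $\min_QG\le-\alpha/8$, and $f(x^k)-f^*\ge\alpha/3200>\eps$ for all $k<T\nu$. \QED

\section{Consequences and modifications}\label{s6}

We can now answer the question posed in Section \ref{s1}.

\begin{theorem}\label{t:main}
There are absolute constants $n_0$ and $\eps_0>0$ such that, for all $n\ge n_0$, $\eps\le\eps_0$, and every set $D$ satisfying (A1), the following assertions hold.

(i) In cases (S) and (N), the least number of steps in which a bi-coordinate method solves the problem is $\Theta(\Phi(n,\eps))$, both for deterministic and for randomized methods.

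(ii) In case (C), the same holds if $\eps\le n^{-2}$.

(iii) In case (C), the least number of steps of a deterministic method is $\Theta(\Phi(n,\eps))$ if $\eps\ge\sqrt{(\ln n)/n}$. It is always $O(\Phi(n,\eps))$ and $\Omega(\Phi(n,\eps)/\ln^2n)$.
\end{theorem}
\Proof If $n\eps^2\ge1$, then $n/(2\eps^2)\le\Phi\le n/\eps^2$. Hence Theorems \ref{t:low} and \ref{t:high} give all the upper bounds. Theorem \ref{t:rand} gives (i). It also gives (ii), since $\eps^{-2/3}/n\ge\eps^{-1/6}$ for $\eps\le n^{-2}$. Assertion (iii) follows from (ii) and Theorem \ref{t:det}, since $\Phi=O(n^2\ln n)$ for $\eps>n^{-2}$. \QED

In particular, for $\eps\le n^{-2}$ the restriction to two coordinates costs the full factor $n$ over the center of gravity method, even for exact convex data. By Lemma \ref{l:join}, our lower bounds divided by $s$ also apply to methods that change $s$ coordinates per step.

The lower bounds do not rely on large prices. On the standard simplex, the point of Lemma \ref{l:center} has $c_i\ge1/(2n)$, so all the partial derivatives of our hard functions are bounded by one in modulus. For such convex functions, unrestricted mirror descent needs only $O(\eps^{-2}\ln n)$ subgradients \cite{NY}. In contrast, Theorem \ref{t:det} shows that a deterministic market coordinator needs order $n/\eps^2$ transactions for $\eps\ge\sqrt{(\ln n)/n}$.

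Finally, the bound in case (N) persists if the approximations must be smooth, as they are in \cite{Kon}. In the proof of Proposition \ref{p:lower}, the unrevealed terms of the maximum in (\ref{eq:fk}) are at least $r/3$ below $\check G$ at the current point. We may therefore add $\eps/16$ to $f_k$ and convolve it with a fixed smooth probability density of sufficiently small support. The result is smooth, convex and within $\eps/8$ of $f$, and the probes still determine the answers.

\section{Conclusions}

We found the order (\ref{eq:Phi}) of the number of bi-coordinate steps required for non-smooth resource allocation problems. It does not depend on the capacities or on the coefficients of the balance equation, and it is attained by threshold control without smoothing. The estimates concern the worst case on a fixed feasible set. We did not optimize their constants, and Method (M2) requires expensive barycenter computations. For exact convex data two questions remain open: whether the factor $\ln^2n$ in Theorem \ref{t:main}(iii) can be removed, and whether randomization helps when $\eps>n^{-2}$.

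\end{document}
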